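# A speed limit for non-linear parameterizations of least-squares gradient flow: Gaussian designs, bounded curvature and optimality of two layers

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Context & motivation · 2 A speed limit for over-parameterized least-squares · 3 Application: two-layer networks · 4 Ablations and consistency · 5 Conclusion · A A technical lemma

## 1 Context & motivation

Writing a linear predictor as a product of two layers lets gradient flow recover a sparse vector from far fewer samples than unknowns. The price is a long initial plateau. We show that, on Gaussian data, no other parameterization with the same curvature and a null initial predictor has a shorter plateau, to leading order.

### 1.1 Plateaus and reparameterizations

[Robin, 2021] reduces two-layer ReLU networks with fixed directions to the parameterization $\beta=a\odot b$, which follows a mirror flow for the hypentropy of parameter $r$. That report proves two bounds on the Bregman divergence to the limit. The first is linear, with a rate that vanishes in the sparsity-inducing regime $r\to0$. The second has order $\log^2(1/r)/t$, and describes the slow first phase seen in the experiments. Logarithmic upper bounds on the recovery time are also known for sparse regression [Vaškevičius et al., 2019] and matrix sensing [Li et al., 2018; Stöger and Soltanolkotabi, 2021; Soltanolkotabi et al., 2023; Wind, 2023].

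Lower bounds on the time needed to find a hidden direction usually concern a given model. [Ben Arous et al., 2021] identify a logarithmic factor for online SGD on the sphere. [Montanari and Wang, 2026] show that two-layer networks do not learn certain directions in bounded time.

The closest results we know that hold for *every* smooth model come from lazy training. Suppose that the predictions have a $B$-Lipschitz Jacobian and that the initial residual has norm $R$. The training outputs then follow those of the linearized model while $BRt$ is small [Chizat et al., 2019; Boix-Adserà and Littwin, 2023]. The latter paper shows that this horizon is tight, so longer times require another argument.

### 1.2 Choice of focus for this work

We ask how much the slow phase in [Robin, 2021] can be shortened by changing the parameterization. We consider $n$ Gaussian samples in dimension $d$, with $n\to\infty$ and $d/n\to\infty$. The target has norm $\delta$ and an isotropic random direction, for instance a random coordinate axis. For parameterizations that start from the null predictor and whose predictions have a $B$-Lipschitz Jacobian, the critical time is

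$$T^*=\frac{\log(d/n)}{2B\delta}.$$

- Before $(1-\varepsilon)T^*$, none of them has acquired a non-negligible component along the target (Section 2). The number of parameters and the initial tangent kernel are arbitrary, and no mirror structure is needed.
- At $(1+\varepsilon)T^*$, the suitably initialized network $a\odot b$ has recovered a one-sparse target, provided $n\gg\log d$. Matrix factorization does the same for a rank-one target, provided $n\gg\sqrt d$ (Section 3).

The lower bound thus exceeds the lazy horizon by a factor $\log(d/n)$, and its constant $1/2$ is optimal.

The proof compares the flow with a second flow whose labels are independent of the inputs. This idea comes from the hybrid argument of [Bennett et al., 1997], the junk flow of [Abbe and Sandon, 2020], and leave-one-out analyses such as [Ma et al., 2020]. The new difficulty is that the initial Jacobian is unbounded, so a tiny displacement of the weights may produce the whole target. We handle it with an exact identity, which shows that a model this sensitive also fits the labels with very little motion.

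## 2 A speed limit for over-parameterized least-squares

The design $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries. The direction $v$ is a random unit vector, independent of $X$, with $\mathbb E[vv^\top]=I/d$. For an amplitude $\delta>0$, the response and the objective are

$$y=\delta Xv,\qquad F(\beta)=\tfrac12\|X\beta-y\|^2 .$$

A *parameterization* is a differentiable map $\psi:\mathbb R^p\to\mathbb R^d$ with locally Lipschitz Jacobian $D\psi$. It may depend on $n$, $d$, $\delta$ and the law of $v$, but not on the realizations of $X$ and $v$. We place the initial weights at the origin and study

$$w(0)=0,\qquad \dot w=-\nabla(F\circ\psi)(w),\qquad \beta(t)=\psi(w(t)).$$

Write $\rho(t)=X\beta(t)-y$ for the residual, $\beta_0=\psi(0)$, and $R=(\delta^2+\|\beta_0\|^2)^{1/2}$. Since $\frac{d}{dt}\frac12\|\rho\|^2=-\|\dot w\|^2$, the norm of the residual is non-increasing, and

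$$\|w(t)-w(t')\|^2\le\tfrac12(t-t')\|\rho(t')\|^2\qquad(t\ge t'). \tag{1}$$

In particular the flow exists at all times. Vector norms are Euclidean unless indicated, and $C$ denotes a universal constant that may change between lines.

### 2.1 The lower bound

**Definition 2.1.** *The map $X\psi$ has curvature at most $B$ on a set $W$ if $\|X(D\psi(w)-D\psi(w'))\|_{\rm op}\le B\|w-w'\|$ for all $w,w'\in W$.*

**Theorem 2.2** (Speed limit, quantitative)**.** *Let $8\le n\le d$, $\zeta\in[4/n,1/2]$ and $\eta=2/\sqrt{\zeta n}$. Let $B,T>0$ satisfy $\tau:=BRT\ge1$. Assume that, with probability at least $1-\zeta$, the map $X\psi$ has curvature at most $B$ on the ball $\{\|w\|\le2R\sqrt T\}$. Then, with probability at least $1-12\zeta$,*

$$\sup_{1/(BR)\le t\le T}|\langle v,\beta(t)\rangle|\le C\,\frac{R^2}{\delta}\,\frac{\tau^3}{\zeta^{9/2}}\,e^{(1+\eta)\tau}\sqrt{\frac nd}.$$

The proof occupies Sections 2.2 and 2.3.

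**Corollary 2.3** (Speed limit, asymptotic)**.** *Consider a sequence of problems with $n\to\infty$, $L:=\log(d/n)\to\infty$ and $\|\beta_0\|=O(\delta)$. Fix $\varepsilon\in(0,1)$ and let $T=(1-\varepsilon)L/(2BR)$. Assume that the curvature bound of Theorem (2.2) holds with probability tending to one. Then, for any deterministic times $t\in(0,T]$, in probability,*

$$\langle v,\beta(t)\rangle=o(\delta),\qquad\text{hence}\qquad\|\beta(t)-\delta v\|\ge(1-o(1))\,\delta .$$

*These estimates also hold uniformly over $t\in[1/(BR),T]$.*

*Proof.* Let $\zeta$ be the largest of $n^{-1/2}$, $1/L$ and the probability that the curvature bound fails. Then $\zeta,\eta\to0$, and the bound of the theorem is $\delta e^{-\varepsilon L/2+o(L)}$. For $t<1/(BR)$, apply the theorem with horizon $t$ and with the larger curvature bound $1/(Rt)$. □

This has two consequences for convergence speed. First, if the implicit bias selects a limit within $\delta/2$ of the target, then at time $T$ the flow is still at distance at least $(1/2-o(1))\delta$ from its own limit.

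Second, suppose that $\beta_0=0$ and that the curvature bound is global. At any time $t\ge L/(2B)$, the amplitude $\delta=(1-\varepsilon)L/(2Bt)\le1$ leaves an error of at least

$$(1-\varepsilon-o(1))\,\frac{\log(d/n)}{2Bt}.$$

No such parameterization therefore has an error decaying faster than $1/t$ uniformly over amplitudes $\delta\le1$.

### 2.2 Comparison of two flows

Replace $\psi$ by $w\mapsto\psi(\sqrt{R/B}\,w)/R$, the amplitude by $\delta/R$, and time by $BRt$. This reduces the theorem to $B=R=1$, with horizon $\tau\ge1$ and curvature at most $1$ on $W=\{\|w\|\le2\sqrt\tau\}$. Decompose

$$\psi(w)=\beta_0+Jw+\chi(w),\qquad J=D\psi(0).$$

In this subsection $X$, $y$ and the unit vector $v$ are arbitrary and deterministic. With $\rho_0=\rho(0)$, define

$$\begin{aligned}\ell&=\max\{\langle v,Jh\rangle^2:\ \|h\|^2+\|XJh\|^2\le1\},\\ V&=\min\{\|h\|^2+\|\rho_0+XJh\|^2:\ \langle v,Jh\rangle=0\}.\end{aligned}$$

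The leverage $\ell$ measures how easily the linearized model moves along $v$. The value $V$ is its cost of fitting the labels *without* moving along $v$. The leverage can be arbitrarily large, but only products of a leverage and a cost will matter.

**Lemma 2.4** (Motion of one flow)**.** *Assume that $\|\rho_0\|\le2$ and that $X\psi$ has curvature at most $1$ on $W$. Then $\|w(t)\|^2\le2t$ and $\int_0^\tau\|\rho\|^2\le C\tau V$. Moreover,*

$$\int_0^\tau\langle v,Jw\rangle^2\,dt\le C\tau^3\ell V,\qquad\sup_{1\le t\le\tau}\langle v,Jw(t)\rangle^2\le C\tau^2\ell V .$$

*Proof.* The first claim follows from Inequality (1), and keeps the flow in $W$ up to time $\tau$. Let $h$ attain the minimum defining $V$. Since $\|h\|^2\le V\le\|\rho_0\|^2\le4$, we have $h\in W$. On $W$ it holds $\|X\chi(w)\|\le\|w\|^2/2$. Hence $\rho_h=X\psi(h)-y$ satisfies $\|\rho_h\|\le\sqrt V+V/2\le2\sqrt V$.

The vector $XD\psi(w)(h-w)$ is within $\|w-h\|^2/2$ of $\rho_h-\rho$, so

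$$\frac{d}{dt}\|w-h\|^2\le2\langle\rho,\rho_h-\rho\rangle+\|\rho\|\,\|w-h\|^2\le4V-\|\rho\|^2+2\|w-h\|^2 .$$

By Grönwall's lemma, $\|w(t)-h\|^2+\int_0^t\|\rho\|^2\le CV$ for $t\le1$. Monotonicity gives $\|\rho(t)\|^2\le CV$ for $t\ge1$, and thus $\int_0^\tau\|\rho\|^2\le C\tau V$. Inequality (1) with $t'=1$ then gives $\|w(t)\|^2\le C\tau V$ on $[0,\tau]$. Together with $\|w\|^2\le2\tau$, this yields $\|X\chi(w)\|^2\le C\tau^2V$.

Finally, $\langle v,Jw\rangle=\langle v,J(w-h)\rangle$ and $XJ(w-h)=\rho-X\chi(w)-(\rho_0+XJh)$. By definition of $\ell$,

$$\langle v,Jw\rangle^2\le\ell\left(\|w-h\|^2+\|XJ(w-h)\|^2\right)\le C\ell\left(\tau^2V+\|\rho\|^2\right).$$

The last two claims follow. □

Now take a second design $X^\circ=X-uv^\top$, with the same response and the same parameterization. The corresponding objects are denoted $w^\circ,\rho^\circ,\ell^\circ,V^\circ$. Set $g(t)=\|D\chi(w^\circ(t))^\top v\|$ and

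$$\Gamma=(\ell+\ell^\circ)(V+V^\circ)+\langle v,\beta_0\rangle^2+\int_0^\tau g^2\,dt .$$

**Lemma 2.5** (Comparison)**.** *Assume that $X\psi$ and $X^\circ\psi$ have curvature at most $1$ on $W$, and that $\|D\chi(w)^\top v\|\le4\|w\|$ on $W$. Assume also that $\|u\|\le4$ and $\|\rho_0\|,\|\rho_0^\circ\|\le\lambda\le2$. Then*

$$\sup_{1\le t\le\tau}\langle v,\beta(t)\rangle^2\le C\tau^4e^{2\lambda\tau}\,\Gamma .$$

*Proof.* Let $\Delta=w-w^\circ$, $z=X(\psi(w)-\psi(w^\circ))$ and $b=\langle v,\psi(w^\circ)\rangle$, so that $\rho-\rho^\circ=z+bu$. By the Cauchy-Schwarz inequality, for $t\le\tau$,

$$\langle v,\chi(w^\circ(t))\rangle^2\le\int_0^\tau g^2\int_0^\tau\|\dot w^\circ\|^2\le2\Gamma. \tag{2}$$

With Lemma (2.4) applied to $w^\circ$, this gives $\int_0^\tau b^2\le C\tau^3\Gamma$.

Subtracting the two flow equations,

$$\tfrac12\tfrac{d}{dt}\|\Delta\|^2=-\langle\rho,XD\psi(w)\Delta\rangle+\langle\rho^\circ,XD\psi(w^\circ)\Delta\rangle-\langle\rho^\circ,u\rangle\langle v,D\psi(w^\circ)\Delta\rangle .$$

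Both $XD\psi(w)\Delta$ and $XD\psi(w^\circ)\Delta$ are within $\|\Delta\|^2/2$ of $z$. The sum of the first two terms is therefore at most

$$-\langle\rho-\rho^\circ,z\rangle+\lambda\|\Delta\|^2\le-\|z\|^2+4|b|\,\|z\|+\lambda\|\Delta\|^2 .$$

For the third term, the curvature bound gives $\|XJ\Delta-z\|\le2\sqrt\tau\|\Delta\|$. Hence

$$|\langle v,D\psi(w^\circ)\Delta\rangle|\le g\|\Delta\|+\sqrt\ell\,(\|\Delta\|+\|XJ\Delta\|)\le(g+3\sqrt{\tau\ell})\|\Delta\|+\sqrt\ell\,\|z\| .$$

We collect these bounds and apply Young's inequality twice:

$$\begin{aligned}\tfrac12\tfrac{d}{dt}\|\Delta\|^2&\le\lambda\|\Delta\|^2-\|z\|^2+4\big(|b|+\sqrt\ell\,\|\rho^\circ\|\big)\|z\|+4\|\rho^\circ\|\big(g+3\sqrt{\tau\ell}\big)\|\Delta\|\\&\le(\lambda+1/\tau)\|\Delta\|^2+C\left(b^2+\tau g^2+\tau^2\ell\,\|\rho^\circ\|^2\right).\end{aligned}$$

Since $\int_0^\tau\|\rho^\circ\|^2\le C\tau V^\circ$, the last parenthesis has integral at most $C\tau^3\Gamma$. As $\Delta(0)=0$, Grönwall's lemma yields $\|\Delta\|^2\le C\tau^3e^{2\lambda\tau}\Gamma$ on $[0,\tau]$. To conclude, write

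$$\langle v,\beta\rangle=\langle v,\beta_0\rangle+\langle v,Jw\rangle+\langle v,\chi(w^\circ)\rangle+\langle v,\chi(w)-\chi(w^\circ)\rangle .$$

The first three terms are controlled by the definition of $\Gamma$, Lemma (2.4) and Inequality (2) respectively. The last is at most $8\sqrt\tau\|\Delta\|$ in absolute value. □

### 2.3 Resampling the design along the target

*Proof of Theorem (2.2).* After rescaling, $\delta^2+\|\beta_0\|^2=1$. Let $x'\sim\mathcal N(0,I_n/n)$ be independent of $(X,v)$, and set

$$X_\perp=X(I-vv^\top),\qquad X^\circ=X_\perp+x'v^\top,\qquad u=Xv-x' .$$

Given $v$, the matrix $X^\circ$ has the law of $X$ and is independent of $y\sim\mathcal N(0,\delta^2I/n)$. Thus $(X^\circ,y)$, and with it the whole path $w^\circ$, is independent of $v$.

We will repeatedly use Lemma (A.1): any Gaussian vector $Z$, centered or not, satisfies $\|Z\|^2\ge\zeta^2\,\mathbb E\|Z\|^2/e$ with probability at least $1-\zeta$.

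*Step 1: the non-linear part.* If a fixed matrix $A$ satisfies $\|XA\|_F\le a$ with probability at least $1/2$, then $\|A\|_F\le4a$. Otherwise, since $\mathbb E\|XA\|_F^2=\|A\|_F^2$, Lemma (A.1) would bound this probability by $\sqrt{e/16}<1/2$.

For a fixed $w\in W$, we have $\|XD\chi(w)\|_{\rm op}\le\|w\|$ with probability at least $1/2$. Take $A=D\chi(w)h$ for a unit vector $h$, and then $A=D\chi(w)$. We obtain the deterministic bounds

$$\|D\chi(w)\|_{\rm op}\le4\|w\|,\qquad\|D\chi(w)\|_F\le4\sqrt n\,\|w\|\qquad(w\in W). \tag{3}$$

*Step 2: the assumptions of Lemma (2.5).* Both curvature bounds hold except with probability $2\zeta$. Let $s=\langle v,\beta_0\rangle$. By Markov's inequality, $s^2\le\|\beta_0\|^2/(\zeta d)$ except with probability $\zeta$. In that case $\|\beta_0-\delta v\|^2=1-2\delta s\le1+\eta/2$.

By Chebyshev's inequality, a $\mathcal N(0,I_n/n)$ vector has norm at most $1+\eta/2$ except with probability $\zeta/2$. The vectors $Xv$, $x'$ and $\rho_0^\circ$ have this law, and $\rho_0$ is $\|\beta_0-\delta v\|$ times such a vector. Except with a further probability $2\zeta$, we thus have $\|u\|\le4$ and $\|\rho_0\|,\|\rho_0^\circ\|\le\lambda:=1+\eta\le2$.

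*Step 3: the integral of $g^2$.* On the event $\|\rho_0^\circ\|\le2$, isotropy and Inequalities (1) and (3) give

$$\mathbb E\left[\int_0^\tau g^2\,\Big|\,X^\circ,y\right]=\frac1d\int_0^\tau\|D\chi(w^\circ)\|_F^2\le\frac{16n\tau^2}{d}.$$

Hence $\int_0^\tau g^2\le16n\tau^2/(\zeta d)$, except with a further probability $\zeta$.

*Step 4: the product $\ell^\circ V^\circ$.* Recall that $\rho_0^\circ=X^\circ\beta_0-y$. Gaussian conditioning gives $X^\circ=\rho_0^\circ\beta_0^\top+\Xi$, where $\Xi$ is independent of $\rho_0^\circ$ and has independent centered Gaussian rows of covariance $(I-\beta_0\beta_0^\top)/n\succeq\delta^2I/n$.

Condition on $\rho_0^\circ$, and rotate $\mathbb R^n$ to bring this vector onto the first axis. The rotation changes neither $\ell^\circ$, nor $V^\circ$, nor the law of $\Xi$. The first row $x^\top$ of $X^\circ$ is then independent of the matrix $X_-$ formed by the other rows. Set

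$$M=I+J^\top X_-^\top X_-J,\qquad\Sigma=JM^{-1}J^\top,\qquad a=M^{-1/2}J^\top v,\qquad c=M^{-1/2}J^\top x .$$

Let $c_\perp$ be the projection of $c$ on $a^\perp$. In the variable $k=M^{1/2}h$, the definitions become

$$\ell^\circ=a^\top(I+cc^\top)^{-1}a=\|a\|^2\,\frac{1+\|c_\perp\|^2}{1+\|c\|^2},$$

$$V^\circ=\min_{k\perp a}\left\{\|k\|^2+(\|\rho_0^\circ\|+\langle c,k\rangle)^2\right\}=\frac{\|\rho_0^\circ\|^2}{1+\|c_\perp\|^2}.$$

Their product satisfies the identity

$$\ell^\circ V^\circ=\|\rho_0^\circ\|^2\,\frac{v^\top\Sigma v}{1+x^\top\Sigma x}. \tag{4}$$

Now condition on $X_-$ as well. By Markov's inequality and Lemma (A.1), except with probability $2\zeta$,

$$v^\top\Sigma v\le\frac{\operatorname{tr}\Sigma}{\zeta d},\qquad x^\top\Sigma x\ge\frac{\zeta^2\delta^2\operatorname{tr}\Sigma}{en}.$$

The trace cancels in Equation (4). Therefore $\ell^\circ V^\circ\le4en/(\zeta^3\delta^2d)$, whatever the matrix $J$.

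*Step 5: back to the original design.* Condition on $(v,X_\perp)$. If $J^\top v=0$, then $\ell=\ell^\circ=0$ and this step is not needed. Otherwise, fix $h_1$ with $\langle v,Jh_1\rangle=1$. Let $\mathcal P$ be the orthogonal projection of $\mathbb R^{p+n}$ with kernel $\{(h,X_\perp Jh):\langle v,Jh\rangle=0\}$. Then

$$1/\ell=\|\mathcal P(h_1,\,X_\perp Jh_1+Xv)\|^2,\qquad V=\|\mathcal P(0,\rho_0)\|^2 .$$

The same formulas give $1/\ell^\circ$ and $V^\circ$, with $x'$ and $\rho_0^\circ$ in place of $Xv$ and $\rho_0$. All four quantities are thus squared norms of conditionally Gaussian vectors, and $1/\ell$ and $1/\ell^\circ$ have the same conditional law. Moreover,

$$\rho_0=X_\perp\beta_0+(s-\delta)Xv,\qquad\rho_0^\circ=X_\perp\beta_0+sx'-\delta Xv .$$

Since $(s-\delta)^2\le2(s^2+\delta^2)$, the conditional mean of $V$ is at most twice that of $V^\circ$. Apply Markov's inequality to $1/\ell^\circ$ and $V$, and Lemma (A.1) to $1/\ell$ and $V^\circ$. Except with probability $4\zeta$,

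$$\ell\le e\,\zeta^{-3}\ell^\circ,\qquad V\le2e\,\zeta^{-3}V^\circ .$$

The exceptional probabilities add up to $12\zeta$. Outside these events, $\Gamma\le C\tau^2n/(\zeta^9\delta^2d)$. Applying Lemma (2.5) and undoing the rescaling proves the theorem. □

## 3 Application: two-layer networks

### 3.1 Quadratic parameterizations attain the limit

We treat two problems together. In both, the predictor is $\beta=A_1A_2^\top$. The layers $A_1,A_2$ belong to a space $\mathcal E$ of $m\times m$ matrices, identified with $\mathbb R^d$ through the Frobenius inner product. The target direction is $v=\theta_1\theta_2^\top$.

- **Sparse regression.** Here $\mathcal E$ consists of the diagonal matrices, so that $d=m$ and $\beta=a\odot b$. The vector $\theta_1=\theta_2$ is a uniformly chosen basis vector. We assume $n/\log m\to\infty$.
- **Matrix sensing.** Here $\mathcal E=\mathbb R^{m\times m}$ and $d=m^2$. The vectors $\theta_1,\theta_2$ are independent and uniform on the unit sphere. We assume $n/m\to\infty$.

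In both cases $\mathbb E[vv^\top]=I/d$ in $\mathbb R^d$, and we assume $L=\log(d/n)\to\infty$. The layers start at $A_1=\sqrt{2r}\,I$ and $A_2=0$, so $\beta_0=0$. In the first case, $r$ is the hypentropy parameter of [Robin, 2021, Thm. 3.4].

We use the standard bounds

$$\big|\|XM\|^2-\|M\|_F^2\big|\le\kappa\|M\|_F^2\quad(M\in\mathcal E,\ \operatorname{rank}M\le3),\qquad\|X\|_{\rm op}\le2\sqrt{d/n}. \tag{5}$$

For each fixed $\kappa\in(0,1)$, the first holds with probability $1-O(e^{-c_\kappa n})$ once $n\ge C_\kappa\log m$ in the sparse case [Baraniuk et al., 2008, Thm. 5.2], or $n\ge C_\kappa m$ in the matrix case [Candès and Plan, 2011, Thm. 2.3]. The second follows from $\mathbb P(\|X\|_{\rm op}>\sqrt{d/n}+2)\le e^{-n/2}$ [Davidson and Szarek, 2001, Thm. II.13]. Hence (5) holds with probability tending to one for some sequence $\kappa\to0$.

Under (5), $\|XM\|$ is at most $1+\kappa$ times the nuclear norm of $M\in\mathcal E$. The second derivative of the parameterization in directions $U,U'\in\mathcal E^2$ is $U_1U_2'^\top+U_1'U_2^\top$, which has nuclear norm at most $\|U\|_F\|U'\|_F$. The curvature is therefore at most $B=1+o(1)$ everywhere.

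**Theorem 3.1** (Optimality of two layers)**.** *Consider either problem above. Fix $\varepsilon\in(0,1)$ and $K\ge2$, and take $r=\delta(n/d)^{1+\varepsilon/2}$. Then, in probability,*

$$\sup\left\{\|\beta(t)-\delta v\|_F:\ (1+\varepsilon)\frac{L}{2\delta}\le t\le K\frac{L}{2\delta}\right\}=o(\delta).$$

*In particular, the constant $1/2$ in Corollary (2.3) cannot be increased.*

As in the matrix sensing analyses cited in Section 1.1, we stack the layers and separate a rank-one signal from a remainder. To obtain the exact constant, we must allow $r$ almost as large as $\delta n/d$.

*Proof.* By scaling, take $\delta=1$, and work on the event (5). The operator norm of an element of $\mathcal E$ is attained against a unit rank-one element of $\mathcal E$. By duality and polarization, for $z\in\mathbb R^n$ and $M\in\mathcal E$ of rank at most two,

$$\|X^\top z\|_{\rm op}\le2\|z\|,\qquad\|(X^\top X-I)M\|_{\rm op}\le\kappa\|M\|_F. \tag{6}$$

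*Step 1: change of variables.* Let $G=X^\top X(v-\beta)\in\mathcal E$, and write

$$Z=\begin{pmatrix}A_1\\A_2\end{pmatrix},\qquad\Lambda=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

The flow is $\dot Z=\widehat GZ$. It preserves $Z^\top\Lambda Z=2rI$, because $\Lambda$ and $\widehat G$ anticommute. The matrix $P=ZZ^\top$ satisfies $\dot P=\widehat GP+P\widehat G$, and its upper right block is $\beta$.

Let $\omega=(\theta_1,\theta_2)/\sqrt2$ and $f=\Lambda\omega$, which are orthonormal. While $\sigma:=\omega^\top P\omega$ is positive, define

$$q=P\omega/\sigma=\omega+\xi,\qquad S=P-\sigma qq^\top,\qquad\Pi=I-q\omega^\top .$$

Then $\xi\perp\omega$, $S\succeq0$, $S\omega=0$ and $S=P\Pi^\top=\Pi P\Pi^\top$. Also $\Pi q=0$, $\Pi\omega=-\xi$ and $\Pi f=f$. The conservation law gives $q^\top\Lambda q=2r/\sigma$. At time zero, $\sigma=r$, $\xi=f$, $\|S\|_{\rm op}\le2r$, and the upper right block $S_{12}$ is null.

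With $q=(q_1,q_2)$, we have $\beta=\sigma q_1q_2^\top+S_{12}$. Both terms lie in $\mathcal E$, since in the diagonal case $q_1$ and $q_2$ are multiples of $\theta_1$. Thus

$$\widehat G=\omega\omega^\top-ff^\top-\tfrac\sigma2\left(qq^\top-\Lambda qq^\top\Lambda\right)+\widehat H,$$

where $H=(X^\top X-I)(v-\sigma q_1q_2^\top)-X^\top XS_{12}$. Differentiating the definitions gives

$$\dot\sigma=2\sigma\,\omega^\top\widehat Gq,\qquad\dot\xi=\Pi\widehat Gq+S\widehat G\omega/\sigma,\qquad\dot S=\Pi\widehat GS+S\widehat G\Pi^\top .$$

Substituting the expression of $\widehat G$,

$$\begin{aligned}\dot\sigma&=\sigma\left(2-\sigma\|q\|^2+2r\langle f,\xi\rangle+2\omega^\top\widehat Hq\right),\\\dot\xi&=-\xi-\langle f,\xi\rangle f+\Pi(r\Lambda+\widehat H)q-\tfrac12S\left(q-\langle f,\xi\rangle\Lambda q\right)+S\widehat H\omega/\sigma,\\\dot S&=NS+SN^\top,\qquad N=-ff^\top+\tfrac\sigma2\,\Pi\Lambda qq^\top\Lambda+\Pi\widehat H .\end{aligned} \tag{7}$$

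*Step 2: the remainder stays small.* Let $\gamma=\max(\kappa^{1/3},1/L)$, which tends to zero. Far enough along the sequence, the conditions

$$0<\sigma\le3,\qquad\|\xi\|\le2,\qquad\|H\|_{\rm op}\le\gamma^2,\qquad\|S\|_{\rm op}\le\min(\gamma,\sigma/\gamma) \tag{8}$$

hold strictly at time zero. Suppose that they hold on $[0,t]$, with $t\le KL/2$. We show that they hold strictly at time $t$.

The second equation of (7) reads $\dot\xi=-\xi-\langle f,\xi\rangle f+O(\gamma)$. Hence $\|\xi\|\le e^{-t}+C\gamma$.

The first reads $\dot\sigma=\sigma(2-\sigma\|q\|^2+O(\gamma))$, with $1\le\|q\|^2\le5$. Hence $\min(re^t,1/10)\le\sigma\le2+C\gamma$.

In the third, $N=-(1-\sigma/2)ff^\top+O(\|\xi\|+\gamma)$, so $N+N^\top\preceq C(e^{-t}+\gamma)I$. It follows that $\|S\|_{\rm op}\le Cre^{C\gamma t}$, which is both $o(\gamma)$ and $O(\sigma)$.

Finally, the residual has norm at most $2$, so $\|G\|_F\le4\sqrt{d/n}$. Therefore $\|\dot S\|_F\le2\|\Pi\widehat GS\|_F\le C\sqrt{d/n}\,\|S\|_{\rm op}$. Integrating, then using (5) and (6),

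$$\|S_{12}\|_F\le Ct\sqrt{d/n}\;re^{C\gamma t},\qquad\|H\|_{\rm op}\le C\kappa+Ct\,\frac dn\,re^{C\gamma t}\le C\gamma^3+e^{-\varepsilon L/2+o(L)}.$$

The last bound is $o(\gamma^2)$. By continuity, (8) and all these estimates hold on $[0,KL/2]$. In particular $\|S_{12}\|_F=o(1)$ on that interval.

*Step 3: growth of the signal.* Let $t_0=\log(1/\gamma)\le\log L$. For $t\ge t_0$ we have $\|\xi\|\le C\gamma$, and so $\dot\sigma\ge\sigma(2-C\gamma-\sigma)$. Since $\sigma(t_0)\ge r$, integrating the resulting linear inequality for $1/\sigma$ gives

$$\frac1{\sigma(t)}\le\frac1{2-C\gamma}+\frac1r\,e^{-(2-C\gamma)(t-t_0)} .$$

For $t\ge(1+\varepsilon)L/2$, the last term is at most $e^{-\varepsilon L/2+o(L)}$. Thus $\sigma=2+o(1)$ and $q=\omega+o(1)$ uniformly on the stated interval, and $\beta=\sigma q_1q_2^\top+S_{12}=v+o(1)$. □

### 3.2 Other potentials and ReLU features

Separable mirror flows are reparameterized gradient flows [Amid and Warmuth, 2020], so the speed limit applies to them.

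**Corollary 3.2.** *Let $\phi(\beta)=\sum_j\phi_j(\beta_j)$, where $\phi_j\in C^2(\mathbb R)$, $\phi_j''>0$, and $1/\phi_j''$ is $2$-Lipschitz. Fix $\varepsilon\in(0,1)$. In the sparse regression problem above, the mirror flow with potential $\phi$ started at zero satisfies $\langle v,\beta(t)\rangle=o(\delta)$ in probability, at any deterministic times $t\le(1-\varepsilon)L/(2\delta)$.*

*Proof.* Solve $\psi_j'=\phi_j''(\psi_j)^{-1/2}$ with $\psi_j(0)=0$. The solution is global because the right-hand side grows sublinearly. Gradient flow through $\psi=(\psi_j)_j$ gives $\dot\beta_j=-\partial_jF(\beta)/\phi_j''(\beta_j)$, which is the mirror flow. Almost everywhere, $|\psi_j''|=\frac12|(1/\phi_j'')'(\psi_j)|\le1$, so

$$\|(D\psi(w)-D\psi(w'))h\|_1\le\|w-w'\|\,\|h\|. \tag{9}$$

By (5), the columns of $X$ have norm at most $1+o(1)$. Corollary (2.3) therefore applies with $B=1+o(1)$ and with $\varepsilon/2$ in place of $\varepsilon$. □

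The potential $\frac12\Phi_r$ of [Robin, 2021] has $1/\phi_j''=2\sqrt{\beta_j^2+r^2}$. It belongs to this class, and by Theorem (3.1) it is asymptotically the fastest member for a suitable $r$.

For a ReLU network with fixed directions, the design is not Gaussian. However, if the inputs $x_i$ lie in the unit ball and the directions $\theta_j$ are i.i.d., then the columns of $X_{ij}=\langle\theta_j,x_i\rangle_+/\sqrt n$ are i.i.d. and have norm at most one. This suffices once the initial Jacobian is bounded.

**Lemma 3.3.** *Let $X$ have $m$ i.i.d. columns with any law on the unit ball of $\mathbb R^n$. Let $y=\delta Xe_j$, with $j$ uniform in $[m]$ and independent of $X$. Assume that $\psi(0)=0$ and that (9) holds everywhere. Then, for $\tau=\delta t\ge1$,*

$$\mathbb E\left[\beta_j(t)^2\right]\le C\delta^2\,\frac{\tau^4e^{2\tau}}{m}\left(\tau^2+\frac{\|D\psi(0)\|_F^2}{\delta}\right).$$

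*Proof.* Rescale to $\delta=1$, and obtain $X^\circ$ by resampling column $j$. Then $(X^\circ,y)$ is independent of $j$. By (9), both designs give curvature at most $1$, and $\|D\chi(w)^\top x\|\le\|w\|$ whenever $\|x\|_\infty\le1$. Averaging the square over $x\in\{\pm1\}^m$ gives $\|D\chi(w)\|_F\le\|w\|$.

Moreover, $\ell,\ell^\circ\le\|J^\top e_j\|^2$ and $V,V^\circ\le1$. Hence $\mathbb E\,\Gamma\le C(\|J\|_F^2+\tau^2)/m$, and we conclude by Lemma (2.5) with $\lambda=1$. □

For the network $a\odot b$ with $a(0)>0$ and $b(0)=0$, we have $\|D\psi(0)\|_F=\|a(0)\|$. This norm stays bounded under the usual $1/\sqrt m$ scaling. For fixed $\delta$, the coefficient of the teacher neuron is then still negligible at time $(1-\varepsilon)\log(m)/(2\delta)$. We do not claim that the constant is optimal for these correlated features.

## 4 Ablations and consistency

### 4.1 The squared logarithm in the sublinear bound

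For the hypentropy itself, an elementary example shows that the order $\log^2(1/r)/t$ in [Robin, 2021, Lemma 3.7] cannot be lowered. Take $X=(1,0)$, $y=\delta$ and $\beta_0=0$, so that the limit is $\beta^*=(\delta,0)$. Let $\phi_r(x)=x\operatorname{arcsinh}(x/r)-\sqrt{x^2+r^2}+r$.

Along the flow, $\phi_r'(\beta_1(t))\le2\delta t$. Since $x\phi_r'(x)\ge\phi_r(x)$, we get $D_{\Phi_r}(\beta^*,\beta(t))\ge\phi_r(\delta)-2\delta^2t$. Choosing $t=\phi_r(\delta)/(4\delta^2)$ gives, for $r\le\delta/e$,

$$\sup_{t>0}\ t\,D_{\Phi_r}(\beta^*,\beta(t))\ge\tfrac18\left(\log(\delta/r)-1\right)^2 .$$

This example leaves open that a larger $r$, another potential or another architecture could avoid the plateau and keep the bias towards sparsity. Corollary (2.3) excludes all three under its assumptions.

### 4.2 Role of the curvature and of the initial predictor

Some normalization is necessary. The map $w\mapsto\psi(cw)$ produces the same path as $\psi$, at $c^2$ times the speed. Its curvature is also multiplied by $c^2$, so the product $BT$ is unchanged. The curvature bound is only required on a ball, so deep polynomial parameterizations are covered, with $B$ their curvature on that ball.

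The initial predictor enters through $R$. When $\|\beta_0\|=o(\delta)$, the lower and upper bounds match. When $\|\beta_0\|$ is comparable to $\delta$ or larger, Theorem (2.2) still applies, but we have no matching construction. Any model can be centered by subtracting $\psi(0)$, which does not change its curvature.

### 4.3 Consistency with lazy training

Theorem (2.2) does not say that the linearized model stays accurate until $T^*$. Linearization can already fail when $BRt$ is of order one [Boix-Adserà and Littwin, 2023]. Our reference path $w^\circ$ is fully non-linear, and it may fit the labels exactly. Its useful property is that it is independent of the target direction. A model can thus leave the lazy regime long before it is able to learn that direction.

## 5 Conclusion

On Gaussian designs with $d\gg n\gg1$, a parameterization of curvature $B$ started at the null predictor needs time $(1-o(1))\log(d/n)/(2B\delta)$ to find an isotropic target of norm $\delta$. Two-layer products attain this time for one-sparse vectors when $n\gg\log d$, and for rank-one matrices when $n\gg\sqrt d$. In these settings, the slow first phase of the hypentropy flow is a cost of recovery that every such parameterization must pay.

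The results concern gradient flow, and do not cover large steps, momentum, or the adaptive step sizes of [Vaškevičius et al., 2019]. The lower bound also holds for isotropic targets with many active coordinates or of higher rank, but we have not determined the optimal time for them.

## A A technical lemma

The following small-ball estimate is classical. We include its proof to cover non-centered and degenerate vectors.

**Lemma A.1.** *For every Gaussian vector $Z$ and every $a>0$, it holds $\mathbb P(\|Z\|^2<a\,\mathbb E\|Z\|^2)\le\sqrt{ea}$.*

*Proof.* We may assume that $\mu=\mathbb E\|Z\|^2>0$. In a suitable orthonormal basis, $Z$ has independent coordinates with means $m_k$ and variances $\lambda_k\ge0$. For $s>0$, using $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$,

$$\mathbb E\,e^{-s\|Z\|^2}=\prod_k\frac{\exp\left(-sm_k^2/(1+2s\lambda_k)\right)}{\sqrt{1+2s\lambda_k}}\le\prod_k\left(1+2s(\lambda_k+m_k^2)\right)^{-1/2}\le(1+2s\mu)^{-1/2}.$$

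Markov's inequality with $s=1/(2a\mu)$ bounds the probability by $e^{1/2}(1+1/a)^{-1/2}\le\sqrt{ea}$. □
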